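\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{A Short Proof of Semiglobal Universality for Anchored Neural Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For continuously differentiable systems with an asymptotically stable
homogeneous leading part, Liu proved that anchored neural networks approximate
a maximal Lyapunov function and its first derivatives on each compact sublevel
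set, retain strict decrease, and exhaust the domain of attraction. We give a
shorter proof of the full theorem. A change of time yields both regularity and
properness of the target, and one inequality gives strict decrease on an entire
sublevel set. The argument needs only basic properties of flows and the
Weierstrass approximation theorem. Homogeneity enters only through a lower
bound on the logarithmic decrease of the anchor per unit length. Every
asymptotically stable equilibrium of a continuously differentiable system has
an anchor obeying this bound, and without the bound the theorem can fail.
\end{abstract}

\begin{IEEEkeywords}
Domain of attraction, Lyapunov functions, neural networks, time
reparameterization, universal approximation.
\end{IEEEkeywords}

\section{Introduction}

A maximal Lyapunov function describes the domain of attraction (DOA) of an
equilibrium as an increasing union of compact sublevel sets
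\cite{Zubov,Vannelli}. Neural networks can approximate such a function in the
$C^1$ norm \cite{Hornik}, but a small $C^1$ error may destroy strict decrease
near the equilibrium. Liu \cite{Liu} resolved this difficulty for systems with
an asymptotically stable homogeneous leading part. The construction extends a
homogeneous local Lyapunov function $V$, the \emph{anchor}, to a maximal
Lyapunov function $U$ and uses approximants $Ve^{N-N(0)}$, where $N$ is a tanh
network. The main result \cite[Theorem~10]{Liu} states that these functions
approximate $U$ in $C^1$ on each of its sublevel sets, decrease strictly there,
and have sublevel components that exhaust the DOA. Our purpose is to simplify
its proof.

Several related results assume exponential stability. Weighted approximation
gives polynomial Lyapunov functions on bounded regions \cite{Peet} and
converging inner estimates of the DOA \cite{JonesPeet}. Neural constructions
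use a separate quadratic certificate \cite{LiuEtAl}, a quadratic Taylor term
\cite{Barreau}, or invertible networks \cite{Jongeneel}. The proofs in
\cite{Liu,Jongeneel} estimate the Lie derivative of the approximant twice, on a
small neighborhood of the equilibrium and on its complement. In
\cite{LiuResidual}, strict decrease is instead deduced from the hypothesis that
the residual of the Lyapunov equation is small relative to the running cost.
For anchored networks, we obtain a relative bound of this kind directly from
$C^1$ approximation.

We keep the target, the architecture, and the idea of approximating
$\log(U/V)$ from \cite{Liu}, but assume none of the results of that paper. Two
observations replace its two main estimates. First, after the vector field $f$
is divided by $1+\norm{f}^2$, its flow exists for all time, and every sublevel
set of $U$ lies in a backward image of one fixed compact set. Properness
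follows from this inclusion. Such normalizations are classical in Zubov's
method \cite{Zubov,Camilli}, as is transporting level sets by a flow
\cite{Wilson}. Second, although the decrease of $U$ per unit time vanishes at
the equilibrium, the decrease of $\log U$ per unit length is bounded away from
zero on each sublevel set. Every $C^1$-small perturbation of $\log U$
therefore still decreases. We also include a short proof of the required
density of tanh networks.

\section{Problem Formulation and Preliminaries}
\label{sec:setting}

Consider $\dot x=f(x)$, where $f\in C^1(\R^n;\R^n)$ and $f(0)=0$. Its maximal
flow is denoted by $\phi(t,x)$, and the DOA $\A$ consists of the points whose
trajectories tend to the origin. We use the Euclidean norm and write
\[
 \Lie_fh=Dh\,f,\qquad
 \norm{h}_{C^1(K)}=\sup_K\bigl(|h|+\norm{Dh}\bigr).
\]
A nonnegative function is \emph{proper} if its sublevel sets are compact. A
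\emph{strict Lyapunov function} on a set is a positive definite $C^1$ function
$h$ with $\Lie_fh<0$ at all nonzero points of that set.

The proof uses only the following properties of the anchor.

\begin{assumption}[Anchor]
\label{ass:anchor}
The function $V\in C^1(\R^n)\cap C^2(\R^n\setminus\{0\})$ is positive definite
and proper. For some $C>0$ and all sufficiently small $x\ne0$, we have
$\Lie_fV(x)<0$ and
\begin{equation}
 V(x)\norm{f(x)}\le-C\,\Lie_fV(x).                 \label{eq:anchor}
\end{equation}
\end{assumption}

In the setting of \cite{Liu}, called \emph{homogeneous dominance},
\[
 f(x)=f_d(x)+O(\norm{x}^{d+\delta})\quad\text{as }x\to0,
\]
where $d\ge1$, $\delta>0$, the field $f_d$ is continuous with
$f_d(rx)=r^df_d(x)$ for $r>0$, and the origin is asymptotically stable for
$f_d$. The anchor there is any positive definite, proper function
$V_p\in C^1(\R^n)\cap C^\infty(\R^n\setminus\{0\})$ that is homogeneous of
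degree $p>1$ and satisfies
\[
 DV_p(x)f_d(x)\le-\mu\norm{x}^{p+d-1}
\]
for some $\mu>0$. Rosier's theorem \cite[Theorem~2]{Rosier} provides such a
function for every $p>1$; it has no other role here. The next comparison of
orders, which also underlies \cite[Proposition~9]{Liu}, shows that our setting
includes that of \cite{Liu}.

\begin{lemma}[Homogeneous anchors]
\label{lem:homogeneous}
Under homogeneous dominance, every such $V_p$ satisfies
Assumption~\ref{ass:anchor}.
\end{lemma}

\begin{proof}
Since $DV_p=O(\norm{x}^{p-1})$, we have
$-\Lie_fV_p\ge\frac\mu2\norm{x}^{p+d-1}$ for small $x$, whereas
$V_p\norm{f}=O(\norm{x}^{p+d})$.
\end{proof}

One hidden layer will suffice, so by a \emph{network} we mean a finite sum
\[
 N(x)=\sum_i w_i\tanh(v_i^\top x+\beta_i)
\]
with $w_i,\beta_i\in\R$ and $v_i\in\R^n$. We use the Weierstrass theorem in
the following form \cite[Sec.~1.6]{Narasimhan}: a $C^1$ function on an open
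subset of $\R^n$ is a $C^1(K)$ limit of polynomials on each compact subset
$K$. The next lemma is classical \cite{Hornik}, and passing through
exponentials is a standard device; see \cite{Pinkus}.

\begin{lemma}[$C^1$ density of networks]
\label{lem:density}
If $O\subset\R^n$ is open, $K\subset O$ is compact, and $F\in C^1(O)$, then
there are networks $N_j$ with $\norm{N_j-F}_{C^1(K)}\to0$.
\end{lemma}

\begin{proof}
By the Weierstrass theorem in the coordinates $y_i=e^{x_i}$, the function $F$
is a $C^1(K)$ limit of linear combinations of exponentials $e^{k^\top x}$.
Networks form a vector space containing the constants, so for $t>0$
\[
 \frac1{2t}\left(1+\tanh\frac{k^\top x+\log t}{2}\right)
 =\frac{e^{k^\top x}}{1+te^{k^\top x}}
\]
is a network. It tends to $e^{k^\top x}$ in $C^1(K)$ as $t\downarrow0$.
\end{proof}

\section{The Target Maximal Lyapunov Function}
\label{sec:target}

This section recalls the target of \cite{Liu}, with the same freedom in the
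choice of cost. Fix any $0<a<b$ such that $\{V\le b\}\subset\A$ and
$\Lie_fV<0$ on $\{0<V\le b\}$. By Lyapunov's theorem, every sufficiently small
$b$ qualifies. Fix a $C^1$ function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on
$[0,a]$ and $\chi=0$ on $[b,\infty)$. Finally, fix $q\in C^1(\R^n)$ and
$c_q>0$ with
\[
 \begin{aligned}
 q&>0&&\text{on }\{V\ge a\},\\
 q&\ge c_q(1+\norm{f}^2)&&\text{on }\{V\ge b\}.
 \end{aligned}
\]
The running cost
\[
 \omega=-\chi(V)\Lie_fV+(1-\chi(V))q
\]
is continuous, positive definite, and $C^1$ off the origin. Set
\[
 \begin{gathered}
 U(x)=\int_0^\infty\omega(\phi(t,x))\,dt,\qquad x\in\A,\\
 K_\ell=\{x\in\A:U(x)\le\ell\},
 \end{gathered}
\]
and let $W=\tanh U$ on $\A$ and $W=1$ elsewhere. The following result
corresponds to \cite[Theorem~7]{Liu}.

\begin{theorem}[Regularity and properness of the target]
\label{thm:target}
Under Assumption~\ref{ass:anchor}, the set $\A$ is open, $U$ is finite,
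positive definite, and $C^1$ on $\A$, and
\begin{equation}
 U=V\ \text{on }\{V\le a\},\qquad
 \Lie_fU=-\omega\ \text{on }\A.                    \label{eq:target}
\end{equation}
Every $K_\ell$ is compact, and $W$ is continuous on $\R^n$.
\end{theorem}

Appendix~\ref{app:target} contains the proof, which does not use
\eqref{eq:anchor}.

\begin{remark}
In \cite{Liu}, compactness of $K_\ell$ is obtained from two entrance times, a
Cauchy--Schwarz bound on path length, and a continuation argument for limits
of trajectories. The inclusion \eqref{eq:inclusion} replaces all three steps.
\end{remark}

\section{Anchored Networks and Universal Approximation}
\label{sec:universal}

For a network $N_\theta$ with parameters $\theta$, the anchored functions of
\cite{Liu} are
\begin{equation}
 H_\theta=Ve^{N_\theta-N_\theta(0)},\qquad
 W_\theta=\tanh H_\theta.                          \label{eq:architecture}
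\end{equation}
Both are $C^1$ and positive definite on $\R^n$. We regard $H_\theta$ as a
multiplicative perturbation $Ue^E$ of the target. The next result controls all
such perturbations.

\begin{proposition}[Decrease under multiplicative perturbations]
\label{prop:decrease}
Under Assumption~\ref{ass:anchor}, for each compact $K\subset\A$ there is
$M>0$ such that every $E\in C^1(\A)$ satisfies
\begin{equation}
 \Lie_f(Ue^E)\le-e^E\bigl(1-M\norm{DE}\bigr)\omega
 \quad\text{on }K.                                 \label{eq:decrease}
\end{equation}
\end{proposition}

\begin{proof}
The ratio $U\norm{f}/\omega$ is continuous on $\A\setminus\{0\}$, and near the
origin it equals $V\norm{f}/(-\Lie_fV)\le C$. Hence $U\norm{f}\le M\omega$ on
$K$ for some $M>0$. Insert this bound into
$\Lie_f(Ue^E)=e^E(-\omega+U\,DE\,f)$.
\end{proof}

We can now state the main result. By Lemma~\ref{lem:homogeneous}, the case
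$V=V_p$ contains every assertion of \cite[Theorem~10]{Liu}.

\begin{theorem}[Semiglobal universality]
\label{thm:main}
Let Assumption~\ref{ass:anchor} hold, and let $U$, $W$, and $K_\ell$ be as in
Section~\ref{sec:target}. Given $0<\ell_-<\ell_+$ and $\varepsilon>0$, put
$\gamma=(\ell_-+\ell_+)/2$. Some network $N_\theta$ has the following
properties.
\begin{enumerate}
\item[(i)] Both $\norm{H_\theta-U}_{C^1(K_{\ell_+})}$ and
$\norm{W_\theta-W}_{C^1(K_{\ell_+})}$ are less than $\varepsilon$.
\item[(ii)] Both $\Lie_fH_\theta$ and $\Lie_fW_\theta$ are negative on
$K_{\ell_+}\setminus\{0\}$.
\item[(iii)] The sets $\{H_\theta\le\gamma\}$ and $\{W_\theta\le\tanh\gamma\}$
have the same connected component $\Omega$ through the origin, and
\[
 K_{\ell_-}\subset\Omega\subset\operatorname{int}K_{\ell_+}.
\]
This component is a compact, forward invariant subset of $\A$ on which
$H_\theta$ and $W_\theta$ are strict Lyapunov functions.
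\end{enumerate}
Furthermore, there is a sequence of networks and levels whose components are
nested and have union $\A$.
\end{theorem}

The proof, in Appendix~\ref{app:main}, applies \eqref{eq:decrease} to the
error made in approximating $\log(U/V)$.

\begin{remark}
Inequality \eqref{eq:decrease} replaces the separate inner and annular
estimates for the approximant in \cite{Liu}. The proof also needs neither
properness of $H_\theta$ nor a boundary-crossing argument, because it
identifies the component explicitly as $K_{\ell_+}\cap\{H_\theta\le\gamma\}$.
\end{remark}

\section{Examples}
\label{sec:examples}

The two examples below describe the scope of Assumption~\ref{ass:anchor}.
Neither is used in the proof of Theorem~\ref{thm:main}.

\begin{example}[Anchors without homogeneous dominance]
Suppose only that the origin is asymptotically stable for $f\in C^1$. We
construct an anchor by the familiar rescaling to exponential decrease; compare
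\cite{PralyWang}. Massera's converse theorem \cite{Massera} gives a smooth
strict Lyapunov function $V_0$ near the origin. After patching it with
$\norm{x}^2$, we may assume that $V_0$ is smooth, positive definite, and
proper on $\R^n$. Choose $s_0\in(0,1]$ such that $\Lie_fV_0<0$ on
$\{0<V_0\le s_0\}$. By compactness, there is a continuous nondecreasing
$\alpha:[0,\infty)\to[0,1]$, positive on $(0,\infty)$, with
$\Lie_fV_0\le-\alpha(V_0)$ on that set. Define $\rho(0)=0$ and, for $s>0$,
\[
 \eta(s)=\int_0^s\alpha(r)\,dr,\qquad
 \rho(s)=\exp\int_1^s\frac{dr}{\eta(r)}.
\]
Since $\eta(s)\le s$, the function $\rho$ increases continuously from $0$ to
$\infty$. It is $C^2$ on $(0,\infty)$ with
$\rho''=(1-\alpha)\rho/\eta^2\ge0$, so $\rho'$ has a finite limit at zero.
Thus $V=\rho(V_0)$ is positive definite, proper, $C^1$, and $C^2$ off the
origin. Because $\eta\le\alpha$ on $(0,1]$, we have $\Lie_fV\le-V$ near the
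origin, which implies \eqref{eq:anchor}. Theorem~\ref{thm:main} therefore
holds with this anchor, which need not be homogeneous or neural.
\end{example}

\begin{example}[A slow spiral]
Condition \eqref{eq:anchor} cannot be deleted. The obstruction is analyticity,
as in known systems without analytic Lyapunov functions \cite{Bacciotti}. In
the plane, let $r=\norm{x}$, let $J$ be rotation by $\pi/2$, and put
\[
 f=Jx-e^{-1/r^2}x,\quad V=r^2,\quad q=1+\norm{f}^2+x_1^2,
\]
with $f(0)=0$. Then $\A=\R^2$, and all of Assumption~\ref{ass:anchor} holds
except \eqref{eq:anchor}, so Theorem~\ref{thm:target} remains valid. The
target $U$ is not radial, because $f$ commutes with rotations and
$\Lie_fU=-\omega$ is not radial.

Suppose that $\Lie_fH_\theta<0$ for small $x\ne0$. With
$h(x)=DN_\theta(x)Jx$, we have
\[
 \Lie_f\log H_\theta=h(x)-e^{-1/r^2}\bigl(2+DN_\theta(x)x\bigr).
\]
The function $h$ is analytic and has mean zero on each circle centered at the
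origin. If $h\not\equiv0$, its lowest nonzero homogeneous Taylor term also has
mean zero and is therefore positive on some ray. Along that ray it dominates
the flat term as $r\to0$, a contradiction. Hence $h\equiv0$ and $H_\theta$ is
radial. Such functions cannot approximate $U$ uniformly on a circle where $U$
is nonconstant. Thus (i) and (ii) are incompatible for large $\ell_+$ and
small $\varepsilon$.
\end{example}

\section{Conclusion}

Beyond classical $C^1$ approximation, Liu's theorem rests on two facts. Each
target sublevel set lies in the image of a compact set under a complete flow,
and the ratio $U\norm{f}/\omega$ is bounded on it. The first gives properness,
and the second preserves strict decrease. Homogeneous dominance is one
convenient way to obtain an anchor for which the second fact holds.

\emph{AI disclosure:} This paper was written by an AI system (Claude).

\appendices

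\section{Proof of Theorem~\ref{thm:target}}
\label{app:target}

\begin{proof}
Put $\lambda=1+\norm{f}^2$, $g=f/\lambda$, and $\tilde\omega=\omega/\lambda$.
The field $g$ is bounded and $C^1$, so it has a $C^1$ flow $\psi_s$ on $\R^n$,
defined for all $s\in\R$. The change of time $ds=\lambda\,dt$ turns
trajectories of $f$ into trajectories of $g$. Along a convergent trajectory of
either field, $\lambda\ge1$ is bounded, so $s$ and $t$ tend to infinity
together. Hence $\A$ is also the DOA for $g$, and
$U(x)=\int_0^\infty\tilde\omega(\psi_s(x))\,ds$.

The compact set $P=\{V\le a\}\subset\A$ is forward invariant because
$\Lie_gV<0$ on $\{V=a\}$, and $\tilde\omega=-\Lie_gV$ on $P$. Therefore,
whenever $T\ge0$ and $\psi_T(x)\in P$,
\begin{equation}
 U(x)=\int_0^T\tilde\omega(\psi_s(x))\,ds+V(\psi_T(x)).
                                                   \label{eq:finite}
\end{equation}
Taking $T=0$ gives $U=V$ on $P$, so $U$ is $C^1$ near the origin. The open
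sets $\psi_{-T}(\{V<a\})$, $T\ge0$, have union $\A$. On each of them,
\eqref{eq:finite} shows that $U$ is finite and is $C^1$ off the origin, since
$\tilde\omega$ is $C^1$ there and nonzero trajectories never reach the origin.
Positive definiteness is inherited from $\omega$. Differentiating
$U(\phi(t,x))=\int_t^\infty\omega(\phi(s,x))\,ds$ at $t=0$ completes
\eqref{eq:target}.

The function $\tilde\omega$ is positive on the compact set $\{a\le V\le b\}$
and at least $c_q$ on $\{V\ge b\}$. Thus $\tilde\omega\ge\kappa$ outside $P$
for some $\kappa>0$. If $x\in\A$ and $\psi_T(x)\notin P$, the trajectory lies
outside $P$ throughout $[0,T]$, so $U(x)\ge\kappa T$. Consequently,
\begin{equation}
 K_\ell\subset\psi_{-T}(P)\qquad\text{for }T>\ell/\kappa.
                                                   \label{eq:inclusion}
\end{equation}
The right-hand side is a compact subset of $\A$, on which $U$ is continuous.
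Hence $K_\ell$ is compact. Finally, $W$ is continuous at each $x\notin\A$
because, for every $\ell$, we have $\tanh\ell<W\le1$ on the neighborhood
$\R^n\setminus K_\ell$ of $x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Write $K=K_{\ell_+}$. By Theorem~\ref{thm:target}, $K$ is compact, and
$F=\log(U/V)$, with $F(0)=0$, vanishes near the origin and lies in $C^1(\A)$.
Lemma~\ref{lem:density} gives networks $N_j\to F$ in $C^1(K)$. In particular,
$N_j(0)\to0$, so
\[
 E_j:=N_j-N_j(0)-F\to0\quad\text{in }C^1(K).
\]
On $\A$, the corresponding functions \eqref{eq:architecture} are $Ue^{E_j}$
and $\tanh(Ue^{E_j})$. They converge to $U$ and $W$ in $C^1(K)$ by the product
and chain rules. Let $M$ be given by Proposition~\ref{prop:decrease}, and take
$N_\theta=N_j$ with $j$ so large that (i) holds and, on $K$,
\begin{equation}
 M\norm{DE_j}<1,\qquad
 |H_\theta-U|<\tfrac12(\ell_+-\ell_-).             \label{eq:choice}
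\end{equation}
Then (ii) follows from \eqref{eq:decrease} and $\tanh'>0$.

Let $S=\{H_\theta\le\gamma\}=\{W_\theta\le\tanh\gamma\}$, and define
$\Omega=K\cap S$. The second bound in \eqref{eq:choice} gives
\[
 K_{\ell_-}\subset\Omega\subset\{x\in\A:U(x)<\ell_+\}
 \subset\operatorname{int}K.
\]
Thus $\Omega$ is compact and, being equal to $S\cap\operatorname{int}K$, is
open in $S$. A trajectory starting in $\Omega$ stays in $K$ because $U$ is
nonincreasing, and then stays in $S$ by (ii). It tends to $0\in\Omega$ because
$\Omega\subset\A$. Hence $\Omega$ is forward invariant and connected. As a
connected, open and closed subset of $S$ containing the origin, it is the
component of $S$ through the origin. This proves (iii).

For the last assertion, take $(\ell_-,\ell_+)=(m,m+1)$ for $m=1,2,\ldots$\,.
The resulting components satisfy $K_m\subset\Omega_m\subset K_{m+1}$, so they
are nested and their union is $\A$.
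\end{proof}

\end{document}
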